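\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{The Limits of Rounding in Semidefinite Programming for Joint Community Detection and Rotational Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

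\begin{document}
\maketitle

\begin{abstract}
When the cluster sizes are unknown, the semidefinite program (SDP) of Fan, Khoo and Zhao for joint community detection and rotational synchronization is followed by a rounding step. In experiments this step succeeds well beyond the range where the SDP is exact. We determine how much rounding can gain. We show that almost every block row of every optimizer is an explicit soft-thresholding of the data at the corresponding vertex. In particular, the SDP erases vertices whose degree inside their cluster is substantially below half the average. Consequently, neither the rounding step nor any stable post-processing of the SDP output moves the recovery threshold. Even without noise, they need $2/(1-\log 2)\approx6.52$ times the edge density that makes the clusters connected. The gain is of second order. For equal-sized clusters with edge probability $\alpha\log n/n$ and moderate noise, the SDP is exact above $\alpha_c+b_*/\sqrt{\log n}$, and the best stable post-processing succeeds above $\alpha_c-b_*/\sqrt{\log n}$. The constants are explicit and both thresholds are sharp.
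\end{abstract}

\section{Introduction}

Suppose that rotated objects of several types are compared in pairs, and that a comparison reveals the relative rotation only when the two types agree. Recovering the types and the rotations is the joint problem of community detection and synchronization, which arises in class averaging for cryo-electron microscopy. Fan, Khoo and Zhao~\cite{FKZ} introduced a block model for it and gave sufficient conditions under which several SDPs return the ground truth. Later, a spectral method was analyzed in~\cite{FKZ2} and a generalized power method in~\cite{CCS}, and the information limit for finite groups was found in~\cite{FZ}.

For unknown cluster sizes, \cite[Sections 3.3--3.4]{FKZ} normalizes the trace as in~\cite{PW}. To keep the program convex, the row-sum equality of~\cite{PW} is replaced by an upper bound on a sum of Frobenius norms. The authors observed that the optimizer can have the wrong amplitudes while its support and phases are correct. They therefore rescale every nonzero block, and this visibly enlarges the region of exact recovery in their experiments. The step is not analyzed there, which raises the question of how far rounding of this or any other kind can improve their guarantee.

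A dual certificate for the ground truth cannot answer this question, since rounding matters only when the ground truth is not optimal. Non-exact optimizers have been studied for the ordinary stochastic block model. In~\cite{FC,FC2}, Fei and Chen bounded their total error. In~\cite{ZC}, Zurek and Chen proved a block-diagonal structure in the presence of small clusters. In~\cite{GFL}, Guo, Fang and Lu found the sharp error exponent for logarithmically many communities, and recovered the labels by a refinement that reads the graph again. These results concern other programs. They also do not give the values of the optimizer on its few wrong rows, which is what decides whether rounding succeeds.

\subsection{Our contributions}
For any fixed number of clusters and any fixed dimension, we prove the following.
\begin{enumerate}
\item We compute the block rows of every optimizer, outside a set polynomially smaller than the set of wrong rows (Theorem~\ref{thm:rows}). Near the threshold this set is empty.
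\item We show that rounding does not move the threshold (Theorem~\ref{thm:first}). Below it, polynomially many vertices are cut off from their clusters. The rounding of~\cite{FKZ} then fails for every cutoff. So does every function of the SDP output that tolerates small perturbations, whatever its running time.
\item For equal-sized clusters and moderate noise, we find the second-order gain exactly and give a rounding that attains it (Theorem~\ref{thm:window}).
\end{enumerate}
The last result needs the sharp constant in the bound on the top eigenvalue of the noise matrix, which~\cite{FKZ} estimates up to a constant factor. We prove it in Lemma~\ref{lem:norm}. The scalar Erd\H{o}s--R\'enyi case is due to~\cite{ADK,TY}.

\subsection{Organization}
Section~\ref{sec:model} gives the model and the class of post-processing maps. Section~\ref{sec:main} states the theorems and derives them from a series of lemmas. Section~\ref{sec:open} lists what remains open. The lemmas are proved in the appendices.

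\subsection{Notations}
We set $\tr X=\Tr(X)/d$, $\langle X,Y\rangle=\tr(X^\top Y)$ and $|X|=\|X\|_{\mathrm F}/\sqrt d$, so that a rotation has $|R|=1$. The operator norm is $\|X\|$. For a matrix with $d\times d$ blocks $X_{ij}$, let $\|X\|_{\rm row}=\max_i\sum_j|X_{ij}|$. We write $\clip(u)=\min\{1,\max\{0,u\}\}$. The positive constants $C,c$ do not depend on $n$ and may change between lines. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{The probabilistic model and problem formulation}\label{sec:model}

Fix $K,d\ge2$. The $n$ vertices form clusters $C_1,\dots,C_K$ of sizes $m_k=\rho_kn$, with fixed $\rho_k>0$. Vertex $i$ has a label $\kappa(i)$ and a rotation $R_i\in\SO(d)$. Pairs are joined independently, with probability $p=\alpha\log n/n$ inside a cluster and $q=\beta\log n/n$ across clusters, where $\alpha>0$ and $\beta\ge0$. We observe the symmetric block matrix $A$. On an edge inside a cluster, $A_{ij}=R_iR_j^\top$. On a cross edge, $A_{ij}=A_{ji}^\top$ is an independent Haar rotation. All other blocks vanish.

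Let $G$ be the adjacency matrix, and write $j\sim i$ for adjacency. Let $\Delta_k=pm_k+q(n-m_k)$ and $\Delta_{\min}=\min_k\Delta_k$. The ground truth $M^*$ has blocks $R_iR_j^\top$ inside clusters and zero blocks across them. Its normalized form is $\bar M^*_{ij}=M^*_{ij}/m_{\kappa(i)}$.

\subsection{Problem formulation}
The SDP of~\cite{FKZ} for unknown sizes is
\begin{equation}\label{eq:sdp}
\max_M\ \langle A,M\rangle\quad\text{s.t.}\quad M\succeq0,\qquad\sum_iM_{ii}=KI_d,\qquad\sum_j|M_{ij}|\le1\ \text{ for all }i.
\end{equation}
We call it \emph{exact} if $\bar M^*$ is its unique optimizer. For a cutoff $\epsilon\ge0$, the rounding of~\cite{FKZ} is
\[
\Round_\epsilon(M)_{ij}=\begin{cases}M_{ij}/|M_{ij}|,& M_{ij}\ne0\text{ and }|M_{ij}|\ge\epsilon,\\0,&\text{otherwise.}\end{cases}
\]
More generally, a \emph{post-processing} is any measurable map $\Psi$ from matrices to matrices. It may depend on $n$ and the model parameters, but it does not see $A$. We say that $\Psi$ \emph{succeeds with tolerance $\eta$} if
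\[
\max_{i,j}|\Psi(M')_{ij}-M^*_{ij}|\le\tfrac14
\]
for every optimizer $M$ and every symmetric $M'$ with $\|M'-M\|_{\rm row}\le\eta$. This asks for the exact partition but only for approximate rotations. For scale, $\|\bar M^*\|_{\rm row}=1$.

\subsection{Margins and their exponent}
The data at a vertex $i\in C_k$ are summarized by $S_i=(S_{i1},\dots,S_{iK})$, where
\[
S_{il}=\sum_{j\in C_l}R_i^\top A_{ij}R_j .
\]
Thus $S_{ik}=x_iI_d$, where $x_i$ is the degree of $i$ inside its cluster. Define the scores and margins
\begin{equation}\label{eq:margins}
\sigma_{il}=\frac{|S_{il}|}{pm_l},\qquad \nu_i=\sigma_{ik}-\max_{l\ne k}\sigma_{il},\qquad \mu_i=\min\Big\{\sigma_{ik}-\frac12,\ \nu_i\Big\}.
\end{equation}
By the G\"artner--Ellis theorem~\cite[Theorem 2.3.6]{DZ}, $S_i/\log n$ satisfies a large deviation principle at speed $\log n$. Its rate $J_k$ is convex with compact level sets. It is the Legendre transform of the smooth function
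\[
(U_1,\dots,U_K)\mapsto\alpha\rho_k\big(e^{\tr U_k}-1\big)+\beta\sum_{l\ne k}\rho_l\big(\E e^{\langle U_l,R\rangle}-1\big),\qquad R\text{ Haar on }\SO(d).
\]
Regard $\mu$ and $\nu$ as continuous functions of $S_i/\log n$, and set
\begin{equation}\label{eq:gamma}
\gamma=\min_k\inf_{\mu\le0}J_k=\min\{\gamma_1,\gamma_2\},\qquad
\gamma_1=\frac{1-\log2}{2}\,\alpha\min_k\rho_k,\qquad\gamma_2=\min_k\inf_{\nu\le0}J_k .
\end{equation}
Here $\gamma_1$ is the exponent for having half the average degree, and $\gamma_2$ is the exponent for fitting another cluster better than one's own. Since $J_k$ vanishes only at the mean, where $\mu=1/2$, we have $\gamma>0$. We allow $\alpha$ to vary with $n$ and converge, in which case the exponents are evaluated at the limit.

\section{The semidefinite relaxation beyond exactness}\label{sec:main}

\subsection{The rows of the optimizer}
For $0<z\le p\min_lm_l$ and a tuple $S$ of $K$ matrices of size $d\times d$, define
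\begin{equation}\label{eq:T}
\cT_z(S)=\argmax_{P:\ \sum_l|P_l|\le1}\ \sum_l\frac1{\rho_l}\Big(2\langle S_l,P_l\rangle-(pm_l-z)|P_l|-z|P_l|^2\Big).
\end{equation}
This is a soft-thresholding map with the following properties.

\begin{lemma}\label{lem:T}
The map $\cT_z$ is $(C/z)$-Lipschitz. It has the form $\cT_z(S)_l=t_lS_l/|S_l|$ (zero if $S_l=0$), where the $t_l\ge0$ depend only on $|S_1|,\dots,|S_K|$. Fix $k$, and define $\mu,\nu$ from $S$ as in~\eqref{eq:margins}.
\begin{enumerate}
\item[(a)] If $t_k>1/2$, then $pm_k\mu\ge z(t_k-1/2)$.
\item[(b)] Let $z=o(\log n)$, let $\delta>0$ be fixed, and let $n$ be large. If $\mu\le-\delta$, then $t_k=0$. If $\nu\ge\delta$, then $t_l=0$ for $l\ne k$ and
\[
t_k=\clip\Big(\frac12+\frac{|S_k|-pm_k/2}{z}\Big).
\]
\end{enumerate}
\end{lemma}

Our first result says that the SDP applies this map to each vertex separately.

\begin{theorem}\label{thm:rows}
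Suppose $\gamma\le1$. W.h.p., for every optimizer $M$ of~\eqref{eq:sdp} there are a number $z$ and a vertex set $\cE$ with
\[
(2-o(1))\sqrt{\Delta_{\min}}\le z=o(\log n),\qquad|\cE|\le n^{1-6\gamma/5},
\]
such that every $i\notin\cE$ has the following properties.
\begin{enumerate}
\item[(a)] There is a tuple $\tS_i$ with $\sum_l|\tS_{il}-S_{il}|\le C$ and
\[
\sum_l\sum_{j\in C_l}\Big|R_i^\top M_{ij}R_j-\frac{\cT_z(\tS_i)_l}{m_l}\Big|\le n^{-c}.
\]
\item[(b)] If $\Round_\epsilon(M)$ and $M^*$ have the same $i$-th block row for some $\epsilon\ge0$, then $x_i\ge(pm_{\kappa(i)}-z)/2-C$ and $\mu_i\ge-o(1)$.
\end{enumerate}
In particular, $\cE$ is empty when $\gamma>5/6$.
\end{theorem}

\subsubsection{The sketch of proof}
We state four lemmas, proved in Appendix~\ref{app:proofs}, and deduce the theorem. Each holds w.h.p., simultaneously for all optimizers.

Unless stated otherwise, we replace $A_{ij}$ and $M_{ij}$ by $R_i^\top A_{ij}R_j$ and $R_i^\top M_{ij}R_j$. Then $\bar M^*$ becomes the orthogonal projection $\Pi$ with blocks $I_d/m_k$ on $C_k\times C_k$. The second constraint of~\eqref{eq:sdp} is not invariant under this change, and becomes $\sum_iR_iM_{ii}R_i^\top=KI_d$. For $i\in C_k$, put
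\[
P_{il}=\sum_{j\in C_l}M_{ij},\qquad e_i=1-\tr P_{ik},\qquad f_i=|P_{ik}-I_d|+\sum_{l\ne k}|P_{il}|,\qquad\tS_{il}=\sum_jA_{ij}P_{jl}.
\]
The row constraint gives $\sum_{l\ne k}|P_{il}|\le e_i\le2$ and $|P_{ik}-I_d|^2\le2e_i$. Hence
\begin{equation}\label{eq:f}
f_i\le\min\{2,C\sqrt{e_i}\},\qquad\text{and also}\qquad\sum_l|\tS_{il}-S_{il}|\le(Gf)_i .
\end{equation}

\paragraph{Step 1: Bound the total defect.}
Let $D=\sum_ie_i$ and $\lambda=\lambda_{\max}(A-\E A)$. We compare $M$ with $\Pi$ in the objective, in the spirit of~\cite{FC}.

\begin{lemma}\label{lem:defect}
For fixed $\delta\in(0,1/2)$,
\[
D\le C\log n\cdot\#\{i:\ \nu_i<\delta\ \text{ or }\ 2x_i<pm_{\kappa(i)}+\lambda+1\}.
\]
If $D=0$, then $M=\Pi$.
\end{lemma}

By Lemma~\ref{lem:norm}, $\lambda=O(\sqrt{\log n})$, so every vertex counted here has $\mu_i<\delta$. Lemma~\ref{lem:count}(a) then gives
\begin{equation}\label{eq:D}
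D\le n^{1-\gamma+o(1)}.
\end{equation}

\paragraph{Step 2: Derive an equation for each row.}
The matrix $(K/n)I_{nd}$ is strictly feasible. So at an optimizer $M$ there are a symmetric $d\times d$ matrix $Z$, numbers $w_i\ge0$ and a symmetric block matrix $B$ such that, with $Z_i=R_i^\top ZR_i$,
\begin{gather}
\Lambda:=\diag(Z_i)+B-A\succeq0,\qquad\Lambda M=0,\qquad w_i\Big(1-\sum_j|M_{ij}|\Big)=0,\label{eq:kkt}\\
|B_{ij}|\le w_i+w_j,\qquad\langle B_{ij},M_{ij}\rangle=(w_i+w_j)|M_{ij}|.\label{eq:kktB}
\end{gather}
Let $W_l=\sum_{j\in C_l}w_j$, $\omega_{il}=m_lw_i+W_l$ and $U_{il}=\sum_{j\in C_l}B_{ij}$, so that $|U_{il}|\le\omega_{il}$. From now on $\xi$ denotes any scalar or matrix of size $O(n^{-c})$, uniformly in the vertex.

\begin{lemma}\label{lem:row}
Suppose $\gamma\le1$. There is a number $z$ with $(2-o(1))\sqrt{\Delta_{\min}}\le z\le p\min_lm_l$ and
\begin{equation}\label{eq:Z}
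Z=zI_d+\xi,\qquad2W_l=pm_l-z+\xi\quad\text{for all }l.
\end{equation}
There is also a set $\cX$ with $|\cX|\le\min\{CD,n^{1-1.47\gamma}\}$ such that, for $i\notin\cX$ and all $l$,
\begin{equation}\label{eq:row}
\sum_{j\in C_l}\Big|M_{ij}-\frac{P_{il}}{m_l}\Big|=\xi,\qquad zP_{il}+U_{il}=\tS_{il}+\xi,\qquad P_{il}=\cT_z(\tS_i)_l+\xi .
\end{equation}
\end{lemma}

\paragraph{Step 3: Bound the multiplier.}
A large $z$ would shrink more rows than Step 1 allows.

\begin{lemma}\label{lem:z}
Suppose $\gamma\le1$. Then $\#\{i:\ pm_{\kappa(i)}\mu_i<z/2-C\}\le CD\log^2n$, and $z=o(\log n)$.
\end{lemma}

\paragraph{Step 4: Decouple the rows.}
The tuple $\tS_i$ depends on the rows of the neighbors of $i$. The bound on $D$ is too weak to control it, because the defect could sit on the neighbors of the wrong rows. The next lemma rules this out.

\begin{lemma}\label{lem:nbr}
Suppose $\gamma\le1$. There is a set $\cE\supseteq\cX$ with $|\cE|\le n^{1-6\gamma/5}$ and $(Gf)_i\le C$ for all $i\notin\cE$.
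\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
The bounds on $z$ and $\cE$, and part (a), follow from~\eqref{eq:f} and Lemmas~\ref{lem:row}--\ref{lem:nbr}. For (b), let $i\in C_k$. Every $M_{ij}$ with $j\in C_k$ is a positive multiple of $I_d$, so~\eqref{eq:kktB} gives $U_{ik}=\omega_{ik}I_d$. The trace of the middle equation in~\eqref{eq:row} yields $\omega_{ik}\le x_i+C$. Since $\omega_{ik}\ge W_k$, the bound on $x_i$ follows from~\eqref{eq:Z}.

For $l\ne k$, the same equation gives $|S_{il}|\le\omega_{il}+z+C$. By~\eqref{eq:Z}, $\omega_{il}/m_l=w_i+p/2+o(p)$ for every $l$, including $l=k$. Hence $\sigma_{il}\le\sigma_{ik}+o(1)$, and $\mu_i\ge-o(1)$.
\end{proof}

\subsection{Rounding does not move the threshold}
A lower bound against all maps $\Psi$ needs a random ground truth. By the \emph{uniform prior} we mean a uniformly random partition with the given sizes, together with independent Haar rotations $R_i$.

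\begin{theorem}\label{thm:first}
If $\gamma>1$, then~\eqref{eq:sdp} is exact w.h.p. If $\gamma<1$, the following hold.
\begin{enumerate}
\item[(a)] W.h.p., every optimizer $M$ has $n^{1-\gamma+o(1)}$ rows $i$ with $\sum_{j\in C_{\kappa(i)}}|M_{ij}|\le n^{-c}$.
\item[(b)] W.h.p., for every optimizer $M$ and every $\epsilon\ge0$, the matrix $\Round_\epsilon(M)$ differs from $M^*$ in at least $n^{1-\gamma-o(1)}$ block rows.
\item[(c)] Under the uniform prior, every post-processing succeeds with tolerance $(\log n)^{-1/3}$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

Thus, for every $\beta\ge0$, these procedures need $\alpha\min_k\rho_k\ge2/(1-\log2)$. For $K=2$, this inequality is equivalent to the terms $\alpha\le2\tau_1^*$ and $\alpha\le2\tau_2^*$ in the sufficient condition of~\cite[Section 3.3]{FKZ}. Neither a better certificate nor rounding can remove those terms. By comparison, when $\beta=0$ a breadth-first search recovers $M^*$ as soon as $\alpha\min_k\rho_k>1$.

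Part (c) rests on a symmetry argument. For a permutation $\pi$ of the vertices, let $\pi M$ denote $M$ with its block rows and columns permuted.

\begin{lemma}\label{lem:perm}
Assume the uniform prior and use the original coordinates. Let $\cL\subseteq C_k$ be determined, equivariantly under relabeling, by the partition, the graph, the cross blocks of $A$, and $(R_j)_{j\notin C_k}$. Suppose $|\cL|\to\infty$ in probability. For each fixed $r$, let $\cJ$ be a uniform $r$-subset of $\cL$, and suppose that w.h.p.\ some optimizer $M$ satisfies $\|\pi M-M\|_{\rm row}\le\eta$ for all permutations $\pi$ of $\cJ$. Then every post-processing succeeds with tolerance $\eta$ with probability $o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
If $\gamma>1$, Lemma~\ref{lem:count}(a) gives a $\delta>0$ such that w.h.p.\ all $\mu_i\ge\delta$. Lemma~\ref{lem:defect} then gives $M=\Pi$.

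Let $\gamma<1$, and fix $0<\zeta<\min\{\gamma/5,1-\gamma\}$. By Lemma~\ref{lem:count}(c), there are $k$ and $\delta>0$ such that $\cL_0=\{i\in C_k:\mu_i<-\delta\}$ has at least $n^{1-\gamma-\zeta}$ elements w.h.p. This exceeds $|\cE|$ by a power of $n$. For $i\in\cL_0\setminus\cE$, Lemma~\ref{lem:T}(b) gives $\cT_z(\tS_i)_k=0$, so row $i$ has mass at most $n^{-c}$ on $C_k$. Conversely, each row counted in (a) has $e_i\ge1/2$, so there are at most $2D$ of them. As $\zeta$ is arbitrary, (a) follows from~\eqref{eq:D}. Theorem~\ref{thm:rows}(b), applied on $\cL_0\setminus\cE$, gives (b).

For (c), return to the original coordinates, where $R_iS_{il}=\sum_{j\in C_l}A_{ij}R_j$. Classify the vertices of $\cL_0$ by $x_i$ and by the integer parts of the entries of $R_iS_{il}$, $l\ne k$. Let $\cL$ be the largest class, with ties broken by a fixed order on these values. W.h.p.\ there are $(\log n)^{O(1)}$ classes, so $|\cL|\to\infty$ and $|\cE|=o(|\cL|)$. Fix an optimizer $M$. A uniform $r$-subset $\cJ$ of $\cL$ then avoids $\cE$ w.h.p.

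Since $\cT_z(S_i)_k=0$ for $i\in\cJ$, Lemma~\ref{lem:T} gives
\[
R_i\cT_z(S_i)=\cT_z\big(x_iI_d,\ (R_iS_{il})_{l\ne k}\big).
\]
The argument on the right varies by $O(1)$ over $\cJ$. By the Lipschitz bound and Theorem~\ref{thm:rows}(a), $\sum_j|M_{ij}-M_{i'j}|\le C/\sqrt{\log n}$ for $i,i'\in\cJ$. These rows have mass at most $n^{-c}$ on $\cJ$, and $M$ is symmetric. Hence $\|\pi M-M\|_{\rm row}\le Cr/\sqrt{\log n}$ for all permutations $\pi$ of $\cJ$, and Lemma~\ref{lem:perm} applies.
\end{proof}

\subsection{Equal-sized clusters near the threshold}
Now let all clusters have size $m=n/K$. For fixed $b\in\mathbb R$, put
\begin{equation}\label{eq:window}
\alpha=\alpha_c+\frac{b}{\sqrt{\log n}},\qquad\alpha_c=\frac{2K}{1-\log2},\qquad v=\frac{\alpha_c+(K-1)\beta}{K},\qquad b_*=\alpha_c\sqrt v\,\log2 .
\end{equation}
Then $\gamma_1=1$. We assume $\gamma_2>1$, so that low degree is the first obstruction.

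This assumption holds whenever $\beta\le3\alpha_c$. Indeed, for $|U|=1$ the variable $\langle U,R\rangle$ is centered, is bounded by $1$, and has variance at most $1/d\le1/2$. At a point with $\sigma_l\ge\sigma_k$, test the Legendre transform with $U_k=-tI_d$ and with $U_l$ of norm $t$ in the direction of $S_l$. This gives $K\gamma_2\ge\alpha_c(1-e^{-t})-\beta(e^t-1-t)/2$, and $t=0.4$ yields $\gamma_2>1.2$.

\begin{theorem}\label{thm:window}
Assume~\eqref{eq:window} and $\gamma_2>1$.
\begin{enumerate}
\item[(a)] W.h.p., uniformly over all optimizers $M$ and all vertices $i$,
\[
\sum_j|M_{ij}|=\clip\Big(\frac12+\frac{x_i-pm/2}{2\sqrt{v\log n}}\Big)+o(1).
\]
\item[(b)] If $b>b_*$, then~\eqref{eq:sdp} is exact w.h.p. If $b<b_*$, then w.h.p.\ $\bar M^*$ is not optimal.
\item[(c)] If $b>-b_*$, then for every $\eta=o(1)$ an explicit post-processing succeeds with tolerance $\eta$ w.h.p. If $b<-b_*$, then under the uniform prior every post-processing succeeds with probability $o(1)$, even with tolerance $n^{-c}$ for a small constant $c>0$.
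\item[(d)] If $b<-b_*$, then w.h.p.\ $\Round_\epsilon(M)\ne M^*$ for all optimizers $M$ and all $\epsilon\ge0$. If $\beta>0$ and $b<b_*$, then w.h.p.\ $\Round_0(M)\ne M^*$ for all optimizers $M$.
\end{enumerate}
\end{theorem}

The window between the two thresholds closes slowly. For $K=2$ we have $\alpha_c\approx13.04$ and $b_*\ge23$. At $n=100$, the size used for the rounding experiments with $d=2$ and $K=2$ in~\cite{FKZ}, the term $b_*/\sqrt{\log n}$ exceeds $10$. A large gain at that size is therefore compatible with Theorem~\ref{thm:first}.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Since $\gamma_2>1$, there is a $\delta>0$ such that w.h.p.\ all $\nu_i\ge\delta$. Also $\gamma=1$, so $\cE=\emptyset$. Let $N(s)$ be the number of vertices with $x_i\le pm/2+s\sqrt{\log n}$, and let $h(u)=u\log u-u+1$. By Stirling's formula, for fixed $s$,
\[
\log\E N(s)=\log n-pm\,h\Big(\frac12+\frac{s\sqrt{\log n}}{pm}\Big)+O(\log\log n)=\big((s-s_b)\log2+o(1)\big)\sqrt{\log n},
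\]
where $s_b=b/(\alpha_c\log2)$. Here we used $h(1/2)=K/\alpha_c$ and $h'(1/2)=-\log2$. So w.h.p.\ $N(s)=0$ if $s<s_b$. If $s>s_b$, Lemma~\ref{lem:count} gives $N(s)=(1+o(1))\E N(s)$, and the same holds within each cluster. Note that $b=\pm b_*$ corresponds to $s_b=\pm\sqrt v$.

\emph{The multiplier.} Lemma~\ref{lem:norm} gives $\lambda\le(2+o(1))\sqrt{v\log n}$. By Lemma~\ref{lem:defect}, $D\le CN(\sqrt v+\zeta)\log n$ for each fixed $\zeta>0$. If $b>b_*$, this gives $M=\Pi$, and both sides of (a) equal $1+o(1)$.

Let $b\le b_*$. If $z\ge2(\sqrt v+3\zeta)\sqrt{\log n}$, then Lemma~\ref{lem:z} gives
\[
N(\sqrt v+2\zeta)\le CN(\sqrt v+\zeta)\log^3n .
\]
This fails w.h.p., because the ratio of the two counts is $e^{(\zeta\log2+o(1))\sqrt{\log n}}$. With the lower bound in Theorem~\ref{thm:rows}, we obtain
\begin{equation}\label{eq:zval}
z=(2+o(1))\sqrt{v\log n}.
\end{equation}

\emph{Parts (a) and (b).} For $b\le b_*$, let $t_i=\clip\big(1/2+(|\tS_{i\kappa(i)}|-pm/2)/z\big)$. For $b>b_*$, let $t_i=1$. Let $V$ have blocks $V_{ij}=t_iI_d/m$ inside clusters and zero blocks across them. Since $x_i\ge\delta pm$, Theorem~\ref{thm:rows}(a) and Lemma~\ref{lem:T}(b) give
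\begin{equation}\label{eq:V}
\|M-V\|_{\rm row}\le C/\log n .
\end{equation}
With~\eqref{eq:zval}, this proves (a). If $b<b_*$, then $N(s)>0$ for some $s<\sqrt v$. So some row of every optimizer has mass at most $1-c$, which completes (b).

\emph{Part (c).} If $b>-b_*$, then $\min_it_i\ge c$. Given $M'$, project each block onto the ball $\{X:|X|\le1/m\}$, and call the result $\check M$. Put $\eta'=\eta+1/\log n$, and define
\[
\Psi(M')=\Round_{\sqrt{\eta'}/m}\big(\check M\check M^\top\big).
\]
This map commutes with our change of coordinates. The projection is a contraction and fixes $V$, so~\eqref{eq:V} gives $\|\check M-V\|_{\rm row}\le C\eta'$. All blocks of $\check M$ and $V$ have norm at most $1/m$. Therefore
\[
m(\check M\check M^\top)_{ij}=t_it_j\one\{\kappa(i)=\kappa(j)\}I_d+O(\eta'),
\]
and every block of $\Psi(M')$ is within $o(1)$ of the truth.

If $b<-b_*$, choose $s\in(s_b,-\sqrt v)$, and let $\cL=\{i\in C_1:x_i\le pm/2+s\sqrt{\log n}\}$. Then $|\cL|\to\infty$. For $i\in\cL$ we have $\cT_z(\tS_i)=0$, so the whole row $i$ has mass at most $n^{-c}$. Permuting $r$ such vertices changes $M$ by at most $2rn^{-c}$ in row norm. Lemma~\ref{lem:perm} applies with $\eta=n^{-c/2}$.

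\emph{Part (d).} The first claim follows from Theorem~\ref{thm:rows}(b) and~\eqref{eq:zval}, applied to a vertex of $\cL$. For the second, suppose $\Round_0(M)=M^*$. Then $M=\bigoplus_kX_k\otimes I_d$, where each $X_k\succeq0$ has positive entries and row sums at most $1$. By~\eqref{eq:kktB}, $B_{ij}=(w_i+w_j)I_d$ inside clusters.

If some $X_k$ has rank at least two, its range contains a unit vector $u\perp\one$, and $\Lambda(u\otimes I_d)=0$. Let $G_k$ be the adjacency matrix of $C_k$. Taking the trace of the quadratic form gives
\[
\tr Z=u^\top G_ku\le\lambda_{\max}(G_k-\E G_k)\le(2+o(1))\sqrt{pm},
\]
by Lemma~\ref{lem:norm} with $\beta=0$. This contradicts~\eqref{eq:Z} and~\eqref{eq:zval}, because $v>\alpha_c/K$.

So every $X_k$ has rank one. Its eigenvalue is at most $1$ and the traces sum to $K$, so $X_k=aa^\top$ with $\|a\|_2=1$. Then $1=\|a\|_2^2\le\|a\|_\infty\|a\|_1\le1$, and the positive vector $a$ is constant. Thus $M=\Pi$, contradicting (b).
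\end{proof}

\section{Conclusion and open problems}\label{sec:open}
Relaxing the row constraint to an inequality allows the SDP to drop a vertex. Near the threshold it does so across a band of degrees of width $z$, centered at half the average degree. Rounding can restore the vertices inside this band but not those below it, so it changes only the second-order term of the threshold.

Several questions remain. We have not determined when $\Round_\epsilon$ with a tuned $\epsilon>0$ succeeds inside the window $|b|<b_*$. We have not computed the second-order term for unequal sizes or for $\gamma_2\le\gamma_1$. Apart from $\Round_\epsilon$, our lower bounds do not cover maps that exploit changes in $M$ smaller than the stated tolerances. They also do not cover refinements that read $A$ again, as in~\cite{GFL}, which are the natural way to get below the threshold.

\appendix

\section{Important technical ingredients}
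By Chernoff's inequality, all degrees are at most $C\log n$ w.h.p. By Chebyshev's inequality, w.h.p.
\begin{equation}\label{eq:mean}
\bar S_{kl}:=\frac1{m_k}\sum_{i\in C_k}S_{il}=pm_k\one\{k=l\}I_d+O(n^{-1/3}).
\end{equation}
We work on these events throughout.

\subsection{Counting vertices with small margins}

\begin{lemma}\label{lem:count}
Every count $N=\#\{i\in C_k:S_i\in\mathcal O\}$ satisfies $\operatorname{Var}N\le2\E N$. Moreover, for large $n$:
\begin{enumerate}
\item[(a)] For each $\zeta>0$ there is a $\delta>0$ with $\PP(\mu_i<\delta)\le n^{-\gamma+\zeta}$ and $\PP(\nu_i<\delta)\le n^{-\gamma_2+\zeta}$. For each $\delta>0$, $\PP(\nu_i<1-\delta)\le n^{-c}$.
\item[(b)] If $\gamma\le1$, then for each $\delta>0$ there is a $\zeta>0$ with $\#\{i:\mu_i<\delta\}\ge n^{1-\gamma+\zeta}$ w.h.p.
\item[(c)] If $\gamma<1$, then for each $\zeta>0$ there are $k$ and $\delta>0$ with $\#\{i\in C_k:\mu_i<-\delta\}\ge n^{1-\gamma-\zeta}$ w.h.p.
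\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $i,i'\in C_k$, the tuples $S_i$ and $S_{i'}$ are independent given $G_{ii'}$. So their indicators have covariance $p(1-p)(a_1-a_0)^2$, where $a_u=\PP(S_i\in\mathcal O\mid G_{ii'}=u)$. This is the squared coefficient of $\one\{S_i\in\mathcal O\}$ on the standardized variable $G_{ii'}$. By Bessel's inequality, the sum over $i'$ is at most $\PP(S_i\in\mathcal O)$. This proves the variance bound.

Part (a) is the large deviation upper bound, together with compactness of the level sets. For (b) and (c), take a cluster $k$ and a point attaining $\gamma$ in~\eqref{eq:gamma}. Moving the point slightly toward the mean keeps $\mu<\delta$ and strictly lowers $J_k$, by convexity. This gives a point for (b).

The $k$-th component of the minimizer is $u\alpha\rho_kI_d$ with $u\ge0$, and it contributes $\alpha\rho_k(u\log u-u+1)$ to $J_k$. If $u=0$, then already $\mu<0$. Otherwise, lowering $u$ slightly makes $\mu<0$ at arbitrarily small cost. This gives a point for (c). In both cases the large deviation lower bound and the variance bound finish the proof.
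\end{proof}

\subsection{The spectral edge of the noise matrix}
The nonbacktracking matrix $\mathcal B_H$ of a scalar or block matrix $H$ acts by $(\mathcal B_Hy)_{ij}=\sum_{l\ne i}H_{jl}y_{jl}$. We use the following result, stated with its free parameter set to $1/12$.

\begin{theorem}[{\cite[Proposition 5.1]{BBK}}]\label{thm:BBK}
Let $H$ be an $n\times n$ Hermitian matrix with independent centered upper triangular entries. Suppose $\sum_j\E|H_{ij}|^2\le1$, $\E|H_{ij}|^2\le\varkappa/n$ and $|H_{ij}|\le1/a$, where $\varkappa\ge1$ and $a\ge2$. There are universal $c,C>0$ such that $\E\Tr\mathcal B_H^\ell\mathcal B_H^{*\ell}\le Cn^2\ell^8a^2$ whenever $1\le\ell\le c\min\{a\log n,\ n^{1/12}/(a\varkappa^{1/6})\}$.
\end{theorem}

\begin{lemma}\label{lem:norm}
W.h.p., $\|A-\E A\|+\|G-\E G\|\le C\sqrt{\log n}$. Let $\Delta=\max_k\Delta_k$. If $\Delta\ge3\log n$, then w.h.p.\ $\lambda_{\max}(A-\E A)\le(2+o(1))\sqrt\Delta$.
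\end{lemma}

\begin{proof}
Let $H=A-\E A$, and write $H_{ij}=h_{ij}O_{ij}$, with $h_{ii}=0$. Inside clusters, $h_{ij}=G_{ij}-p$ and $O_{ij}=I_d$. Across clusters, $h_{ij}=G_{ij}$ and $O_{ij}$ is Haar, independent of $G$.

\emph{The nonbacktracking radius.} Expand $\E\Tr\mathcal B_H^\ell\mathcal B_H^{*\ell}$ over walks. A term vanishes if some pair occurs exactly once. Otherwise it is at most $d\prod\E h_{ij}^{s_{ij}}$, where $s_{ij}\ge2$ are the multiplicities of the pairs that occur. All moments of the entries of $G-\E G$ are nonnegative. For a cross pair and $s\ge2$,
\[
\E h_{ij}^s=q\le(1-2q)^{-s}\,\E(G_{ij}-q)^s .
\]
So the expected trace is at most $d(1-2q)^{-2\ell}$ times the one for $G-\E G$. Apply Theorem~\ref{thm:BBK} to $(G-\E G)/\sqrt\Delta$, with $a=\sqrt\Delta$ and $\ell=\lfloor(\log n)^{5/4}\rfloor$. By Markov's inequality, $\mathcal B_H$ has spectral radius at most $(1+o(1))\sqrt\Delta$ w.h.p.

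\emph{The Ihara--Bass step.} This is the argument of~\cite[Section 4]{BBK}, written for blocks. For $t>1$, define the symmetric matrix $L(t)$ by
\[
(L(t)u)_j=u_j-\sum_l\frac{tH_{jl}u_l-h_{jl}^2u_j}{t^2-h_{jl}^2}.
\]
If $L(t)u=0$ with $u\ne0$, put $y_{ij}=(tu_j-H_{ji}u_i)/(t^2-h_{ij}^2)$. Then $\sum_lH_{jl}y_{jl}=u_j$, so $y\ne0$ and $(\mathcal B_Hy)_{ij}=u_j-H_{ji}y_{ji}=ty_{ij}$. Hence $L(t)$ is invertible for $t$ above the spectral radius. It is positive definite there, since $L(t)\to I$ as $t\to\infty$.

Fix $\delta>0$ and take $t=(1+\delta)\sqrt\Delta$. We have $|h_{ij}|\le1$ and $\sum_jh_{ij}^2\le\deg(i)+o(1)\le Ct^2$. So $tL(t)\succeq0$ gives
\begin{equation}\label{eq:IB}
H\preceq\diag\big((t+\deg(i)/t+C)I_d\big).
\end{equation}
The same argument applies to $-H$ and to $\pm(G-\E G)$. This proves the first claim.

\emph{The neighborhood of the high degrees.} Let $\Delta\ge3\log n$ and $T=\{i:\deg(i)>(1+\delta)\Delta\}$. Fix an integer $r\ge1$, and let $\cU$ be the set of vertices within distance $r$ of $T$. The following hold w.h.p.
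\begin{itemize}
\item All degrees are at most $2\Delta$, and $|\cU|\le n^{1-c}$. This follows from Chernoff's inequality, since $3(\log4-1)>1$.
\item Every vertex has at most $C$ neighbors in $T$. Indeed, $s$ given neighbors have independent degrees once the pairs among them and the vertex are removed. So the probability of having $s$ neighbors in $T$ is at most $(Cn^{-c}\log n)^s$.
\item Every set of $s\le n^{1-c}$ vertices spans at most $(1+\delta)s$ edges. The union bound is $\sum_s[C(\log n)^{1+\delta}(s/n)^\delta]^s=o(1)$.
\end{itemize}
We bound the norm of $G_{\cU\cU}$ by orienting edges, a device used in~\cite{Hayes}. By the last property and max-flow min-cut, each edge inside $\cU$ can be split as $\theta_{ij}+\theta_{ji}=1$, with $\theta\ge0$ and $\sum_j\theta_{ij}\le1+\delta$. Put $g_i=\Delta^{-1/4}$ on $T$ and $g_i=\Delta^{-1/2}$ elsewhere. Summing
\[
2y_iy_j\le\theta_{ij}(y_i^2/g_i+g_iy_j^2)+\theta_{ji}(y_j^2/g_j+g_jy_i^2)
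\]
over these edges gives
\[
\|G_{\cU\cU}\|\le\max_i\Big(\frac{1+\delta}{g_i}+\sum_{j\sim i}g_j\Big)\le(2+3\delta)\sqrt\Delta .
\]

\emph{Gluing.} We use the IMS localization formula~\cite{CFKS}. Let $\vartheta_i=\frac\pi2\min\{1,\operatorname{dist}(i,T)/r\}$. For a unit vector $u$, let $u_i'=u_i\cos\vartheta_i$ and $u_i''=u_i\sin\vartheta_i$. Then
\[
u^\top Hu=u'^\top Hu'+u''^\top Hu''+\sum_{i,j}\big(1-\cos(\vartheta_i-\vartheta_j)\big)u_i^\top H_{ij}u_j .
\]
The vector $u''$ vanishes on $T$, so~\eqref{eq:IB} bounds the second term by $(2+3\delta)\sqrt\Delta\|u''\|^2$. In the other two terms, every contributing pair has an endpoint in $\cU$, so $\E A$ contributes $O(p\sqrt{n|\cU|})=o(1)$. Every contributing edge lies inside $\cU$, so $A$ contributes at most $\|G_{\cU\cU}\|(\|u'\|^2+\pi^2/(8r^2))$. Since $\|u'\|^2+\|u''\|^2=1$, letting $r\to\infty$ and $\delta\to0$ finishes the proof.
\end{proof}

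\section{Proof of main results}\label{app:proofs}

\subsection{The thresholding map and the total defect}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
In the Euclidean norm with weights $1/\rho_l$, $\cT_z(S)$ is the proximal point of a convex function at $S/z$. This gives the Lipschitz bound. For given norms, the best $P_l$ is parallel to $S_l$. The optimality conditions for the norms give
\[
t_l=\Big(\frac12+\frac{pm_l}{z}(\sigma_l-\sigma^*)\Big)_+,\qquad\sigma_l=\frac{|S_l|}{pm_l},
\]
for some $\sigma^*\ge1/2$, with $\sum_lt_l=1$ if $\sigma^*>1/2$.

If $t_k>1/2$, then $t_l<1/2$ and $\sigma_l<\sigma^*$ for $l\ne k$. So $\mu\ge\sigma_k-\sigma^*$, which is (a). If $z=o(\log n)$, the bounds $t_l\le1$ give $\sigma^*\ge\max\{1/2,\max_l\sigma_l\}-o(1)$. So $t_l=0$ whenever $\sigma_l$ is at least $\delta$ below this maximum. When only $t_k$ can be nonzero, the cases $\sigma^*=1/2$ and $\sigma^*>1/2$ give the formula in (b).
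\end{proof}

In the remaining proofs, let $\Pi^\perp=I-\Pi$, $Y=\Pi^\perp M\Pi^\perp\succeq0$, $y_i=\tr Y_{ii}$ and $\tau=\sum_iy_i$. Since $\tr M=K$,
\begin{equation}\label{eq:tau}
\tau=\sum_i\frac{e_i}{m_{\kappa(i)}},\qquad\text{so}\qquad D/n\le\tau\le CD/n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
Use the identity $A=A\Pi+\Pi A-\Pi A\Pi+\Pi^\perp A\Pi^\perp$. Since $\Pi^\perp(\E A)\Pi^\perp=-p\Pi^\perp$, optimality gives
\[
0\le\langle A,M-\Pi\rangle\le\sum_{i,l}\frac1{m_l}\big\langle2S_{il}-\bar S_{\kappa(i)l},\ P_{il}-\one\{l=\kappa(i)\}I_d\big\rangle+\lambda\tau .
\]
For $i\in C_k$, put $g_i=(2x_i-pm_k-\lambda)/m_k$ and $e_i^0=e_i-\sum_{j\notin C_k}|M_{ij}|\ge0$. By~\eqref{eq:mean} and~\eqref{eq:tau}, and because $S_{ik}$ and $\bar S_{kk}$ are scalar matrices, the inequality implies
\begin{equation}\label{eq:basic}
\sum_ig_ie_i^0+\sum_{\{i,j\}\text{ cross}}g_{ij}|M_{ij}|\le Cn^{-4/3}D,
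\end{equation}
where
\[
g_{ij}=g_i+g_j-2p\sigma_{i\kappa(j)}-2p\sigma_{j\kappa(i)}\ge2p\big(\nu_i+\nu_j-1-o(1)\big).
\]
Also $D=\sum_ie_i^0+2\sum_{\{i,j\}\text{ cross}}|M_{ij}|$, and all coefficients in~\eqref{eq:basic} are at least $-Cp$.

Let $F_0$ be the set counted in the lemma, and let $T=\{i:\nu_i<1-\delta/4\}$. W.h.p.\ $|T|\le n^{1-c}$. If $i\notin F_0$, then $g_i\ge1/n$. If $i,j\notin F_0$ and they are not both in $T$, then $g_{ij}\ge\delta p\ge2/n$. The terms that involve $F_0$ have total weight at most $\sum_{i\in F_0}e_i\le2|F_0|$.

It remains to bound the weight of the cross pairs inside $T$. For a cross pair, the identity $M=M\Pi+\Pi M-\Pi M\Pi+Y$ gives
\[
|M_{ij}|\le C\big((e_i+e_j)/n+D/n^2+y_i+y_j\big).
\]
So these pairs have total weight at most $C|T|D/n$. Now~\eqref{eq:basic} gives
\[
D/n\le Cp|F_0|+Cp|T|D/n+Cn^{-4/3}D .
\]
The last two terms are $o(D/n)$, which proves the bound. If $D=0$, then $Y=0$, so $M=M\Pi$. All $f_i$ vanish too, so $M\Pi=\Pi$.
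\end{proof}

\subsection{The row equations}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
By~\eqref{eq:D} and~\eqref{eq:tau}, $\tau\le n^{-0.98\gamma}$. By~\eqref{eq:f}, $\sum_if_i\le Cn\sqrt\tau$.

\emph{Most rows are flat.} From $M\preceq2\Pi M\Pi+2Y$ we get $\tr M_{ii}\le C/n+2y_i$. Let
\[
\varphi_i=\sum_l\sum_{j\in C_l}|M_{ij}-P_{il}/m_l|=\sum_j|(M\Pi^\perp)_{ij}| .
\]
Write $M\Pi^\perp=M^{1/2}\cdot M^{1/2}\Pi^\perp$ and use Cauchy--Schwarz to get $\varphi_i^2\le Cn\tau\tr M_{ii}$. Define $\cX=\{i:n\sqrt\tau\,y_i>1\}$. Then $|\cX|\le n\tau^{3/2}$, which gives both bounds on $|\cX|$. Outside $\cX$ we have $\varphi_i\le C\tau^{1/4}=\xi$.

\emph{A priori bounds.} The trace of $(\Lambda M)_{ii}=0$ is
\begin{equation}\label{eq:diag}
\langle Z_i,M_{ii}\rangle+\sum_j(w_i+w_j)|M_{ij}|=\sum_j\langle A_{ij},M_{ij}\rangle .
\end{equation}
Let $W=\sum_iw_i$. Summing over $i$ gives $K\tr Z+2W=\langle A,M\rangle\le K\|A\|\le C\log n$. The condition $\Lambda_{ii}\succeq0$, at a vertex with the smallest $w_i$, gives $Z\succeq-C(W/n)I_d$. Together these yield
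\[
W\le C\log n,\qquad-\frac{C\log n}{n}I_d\preceq Z\preceq C\log n\,I_d .
\]
Since $|M_{ij}|\le C(\tr M_{ii}+\tr M_{jj})$, equation~\eqref{eq:diag} and complementary slackness give
\begin{equation}\label{eq:w}
w_i\le Cp+w_i',\qquad w_i'=C\sum_{j\sim i}(y_i+y_j),\qquad\sum_iw_i'\le C\tau\log n=\xi .
\end{equation}

\emph{The equation at one vertex.} Summing $(\Lambda M)_{ij}=0$ over $j\in C_l$ gives $Z_iP_{il}+\sum_jB_{ij}P_{jl}=\tS_{il}$. The sum here differs from $U_{il}$ by at most $C\sum_j(w_i+w_j)f_j$. So, by~\eqref{eq:w},
\begin{equation}\label{eq:loc1}
Z_iP_{il}+U_{il}=\tS_{il}+(1+nw_i)\xi .
\end{equation}
For $j\in C_l$, condition~\eqref{eq:kktB} and $|P_{il}|\le1$ imply
\[
\langle B_{ij},P_{il}\rangle\ge(w_i+w_j)\big(|P_{il}|-2\min\{1,|m_lM_{ij}-P_{il}|\}\big).
\]
Sum this over $j\in C_l$. By~\eqref{eq:w}, the loss is at most $2(w_i+Cp)n\varphi_i+2\sum_jw_j'$. Hence, for $i\notin\cX$,
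\begin{equation}\label{eq:loc2}
\langle U_{il},P_{il}\rangle\ge\omega_{il}|P_{il}|-(1+nw_i)\xi .
\end{equation}
If $i\notin\cX$ and $w_i>0$, then $\sum_l|P_{il}|\ge1-\varphi_i$, so $|P_{il}|\ge1/(2K)$ for some $l$. For this $l$, \eqref{eq:loc1} and~\eqref{eq:loc2} force $nw_i\le C\log n$. Thus outside $\cX$ both error terms are $\xi$, and
\begin{equation}\label{eq:loc3}
nw_i\Big(1-\sum_l|P_{il}|\Big)=\xi .
\end{equation}

\emph{The multipliers.} We have $\sum_i(f_i+(Gf)_i)\le Cn\sqrt\tau\log n$. So all but $n\xi$ vertices lie outside $\cX$ and satisfy $f_i+(Gf)_i\le n^{-\gamma/4}$. For such a vertex $i\in C_k$, \eqref{eq:loc2} gives
\[
|U_{ik}-\omega_{ik}I_d|^2\le2\omega_{ik}(\omega_{ik}-\tr U_{ik})=\xi .
\]
Then~\eqref{eq:loc1} becomes $Z_i+(m_kw_i+W_k)I_d=x_iI_d+\xi$. In particular, $Z=(\tr Z)I_d+\xi$.

Take traces and average over $C_k$. The omitted vertices contribute $\xi$, by~\eqref{eq:w}. With~\eqref{eq:mean}, we get $\tr Z+2W_k=pm_k+\xi$. Since $W_k\ge0$, the number $z=\min\{\tr Z,\ p\min_lm_l\}$ satisfies~\eqref{eq:Z}. The middle equation of~\eqref{eq:row} now follows from~\eqref{eq:loc1}.

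\emph{The lower bound on $z$.} Fix an integer $r$ and $\delta\in(0,1)$. W.h.p., at most $n^{1-c}$ vertices have degree below $(1-\delta)\Delta_{\min}$, and there are $(\log n)^{O(1)}$ cycles of length at most $2r+1$. So at least $n/2$ balls of radius $r$ induce trees and avoid these vertices. Each vertex lies in $(\log n)^{O(1)}$ balls and $W\le C\log n$. Hence one such ball $\cU$ has $\sum_{j\in\cU}w_j\le(\log n)^{O(1)}/n$, and therefore $\|B_{\cU\cU}\|=o(1)$.

Because $\cU$ induces a tree, $A_{\cU\cU}$ is orthogonally conjugate to $G_{\cU\cU}\otimes I_d$. This tree contains the complete $a$-ary tree of depth $r$, with $a=\lfloor(1-\delta)\Delta_{\min}\rfloor-1$. Its top eigenvalue is therefore at least $2\sqrt a\cos(\pi/(r+2))$. By $\Lambda_{\cU\cU}\succeq0$, this is at most $z+o(1)$. Now let $r\to\infty$ and $\delta\to0$.

\emph{Solving the equation.} Let $i\notin\cX$. Write $\Phi$ for the objective in~\eqref{eq:T} with $S=\tS_i$, and let $P'=\cT_z(\tS_i)$. By concavity of the quadratic part, \eqref{eq:Z}, the middle equation of~\eqref{eq:row}, \eqref{eq:loc2} and~\eqref{eq:loc3},
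\begin{align*}
\Phi(P')-\Phi(P_i)&\le\sum_l\frac2{\rho_l}\Big(\langle U_{il},P'_l-P_{il}\rangle-W_l\big(|P'_l|-|P_{il}|\big)\Big)+\xi\\
&\le2nw_i\sum_l\big(|P'_l|-|P_{il}|\big)+\xi\ \le\ \xi .
\end{align*}
The tuple $P_i$ is feasible in~\eqref{eq:T}, so strong concavity gives $\Phi(P')-\Phi(P_i)\ge z\sum_l|P'_l-P_{il}|^2$. Hence $P_i=P'+\xi$.
\end{proof}

\subsection{The multiplier and the decoupling}

\begin{proof}[Proof of Lemma~\ref{lem:z}]
By~\eqref{eq:f}, $\|Gf\|_2^2\le CD\log^2n$. So all but $CD\log^2n$ vertices lie outside $\cX$ and satisfy $(Gf)_i\le1$ and $e_i\le1/\log n$. For such a vertex $i\in C_k$, \eqref{eq:row} and the Lipschitz bound give $|\cT_z(S_i)_k|\ge1-C/z$. Lemma~\ref{lem:T}(a) then gives $pm_k\mu_i\ge z/2-C$. This proves the count.

If $z\ge\delta\log n$ for a fixed $\delta>0$, the count and~\eqref{eq:D} show that only $n^{1-\gamma+o(1)}$ vertices have $\mu_i<c\delta$. This contradicts Lemma~\ref{lem:count}(b).
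\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nbr}]
Choose $\delta>0$ with $\PP(\mu_i<2\delta)\le n^{-0.995\gamma}$, and let $F=\{i:\mu_i<\delta\}$. W.h.p.\ $|F|\le n^{1-0.99\gamma}$.

\emph{A linear inequality.} Let $i\in C_k\setminus(F\cup\cX)$. Suppose $(Gf)_i\le\delta'\log n$, where $\delta'$ is a small constant. Then $\tS_i$ has margin $\mu\ge\delta/2$. By Lemma~\ref{lem:T}(b), the only nonzero component of $\cT_z(\tS_i)$ is $\tS_{ik}/|\tS_{ik}|$. Hence $f_i\le2(Gf)_i/x_i+\xi$, where $x_i\ge pm_k/2$. If instead $(Gf)_i>\delta'\log n$, then $f_i\le2\le2(Gf)_i/(\delta'\log n)$. So, with $Q=C'G/\log n$ for a constant $C'$, we have the entrywise inequality
\[
f\le Qf+2\cdot\one_F+2\cdot\one_{\cX}+n^{-c}\one .
\]
Put $L=\lceil4\log n/\log\log n\rceil$. Since $Q$ has nonnegative entries, iteration gives
\begin{equation}\label{eq:iter}
Qf\le Q^{L+1}f+\sum_{s=1}^LQ^s\big(2\cdot\one_F+2\cdot\one_{\cX}+n^{-c}\one\big).
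\end{equation}
We must show that the right side is $O(1/\log n)$ outside a small set.

The row and column sums of $Q$ are at most $C$, and $C^{L+1}=n^{o(1)}$. Let $Q_0=Q-\E Q$. Lemma~\ref{lem:norm} gives $\|Q_0\|\le C/\sqrt{\log n}$. The entries of $\E Q$ are $O(1/n)$, and $Q^s-Q_0^s=\sum_{a=0}^{s-1}Q^a(\E Q)Q_0^{s-1-a}$. Therefore
\begin{equation}\label{eq:center}
\|(Q^s-Q_0^s)u\|_\infty\le n^{-1/2+o(1)}\|u\|_2\qquad(s\le L+1).
\end{equation}

\emph{The terms without $F$.} We have $\|Q_0\|^{L+1}\le n^{-2+o(1)}$ and $\|f\|_2\le C\sqrt{n\tau}$. So~\eqref{eq:center} gives $\|Q^{L+1}f\|_\infty=\xi$. The terms containing $n^{-c}\one$ also sum to $\xi$. The terms containing $\one_{\cX}$ have total $\ell_1$ norm at most $n^{o(1)}|\cX|$. Their sum exceeds $1/\log n$ on at most $n^{1-1.47\gamma+o(1)}$ vertices.

\emph{Long walks from $F$.} Let $s_0=\lfloor\gamma\log n/(4\log\log n)\rfloor$. By~\eqref{eq:center}, $\sum_{s_0<s\le L}Q^s\one_F$ is the sum of a vector with entries $\xi$ and a vector with squared $\ell_2$ norm at most $n^{-\gamma/4+o(1)}|F|$. So it exceeds $1/\log n$ on at most $n^{1-1.24\gamma+o(1)}$ vertices.

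\emph{Short walks from $F$.} Fix a potential path with distinct endpoints $j,j'$. Recompute $\mu_j$ and $\mu_{j'}$ without the pairs on the path and without $\{j,j'\}$. This changes each of them by $O(1/\log n)$, and makes them independent of each other and of the presence of the path. So the expected number of paths of length at most $2s_0$ with both endpoints in $F$ is at most
\[
\sum_{s\le2s_0}n(C\log n)^sn^{-1.99\gamma}=n^{1-1.49\gamma+o(1)}.
\]
A ball of radius $s_0$ has at most $n^{\gamma/4+o(1)}$ vertices. Hence, w.h.p., at most $n^{1-1.24\gamma+o(1)}$ vertices have two elements of $F$ within distance $s_0$.

For any other vertex $i$, at most one $j\in F$ contributes to $\sum_{s\le s_0}(Q^s\one_F)_i$, possibly $j=i$. By~\eqref{eq:center}, its contribution is
\[
\sum_{s=1}^{s_0}(Q^s)_{ij}\le\frac{C'}{\log n}+\sum_{s\ge2}\|Q_0\|^s+\xi\le\frac C{\log n}.
\]
Let $\cE$ be the union of $\cX$ and the three exceptional sets. Then $|\cE|\le n^{1-6\gamma/5}$ for large $n$, and~\eqref{eq:iter} gives $(Gf)_i\le C$ outside $\cE$.
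\end{proof}

\subsection{The symmetry argument}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Fix $r$ and a map $\Psi$. Relabeling the instance by a uniform permutation $\pi$ of $\cJ$ leaves $\cL$ unchanged, and so preserves the law of the instance. Let $\phi$ be the fraction of $\pi$ for which $\Psi$ succeeds on the relabeled instance. The success probability is $\E\phi+o(1)$.

The matrix $\pi M$ is an optimizer of the relabeled instance, and w.h.p.\ $M$ is within $\eta$ of it. So if $\Psi$ succeeds for both $\pi$ and $\pi'$, then $\Psi(M)$ is blockwise within $1/4$ of both $\pi M^*$ and $\pi'M^*$. The blocks in a column $j\in C_k\setminus\cJ$ show that $|R_{\pi^{-1}(i)}-R_{\pi'^{-1}(i)}|\le1/2$ for all $i\in\cJ$.

Given $\cJ$, the rotations $(R_i)_{i\in\cJ}$ are independent and Haar. Let $\theta=\PP(|R-I_d|\le1/2)$, which is less than $1$ because $\E|R-I_d|^2=2$. Then
\[
\E\phi^2\le\E\,\theta^{\,r-\mathrm{cyc}(\pi)}+o(1),
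\]
where $\mathrm{cyc}(\pi)$ is the number of cycles of a uniform permutation of $r$ elements. Its mean is $O(\log r)$, so the first term tends to zero as $r\to\infty$. Letting $n\to\infty$ and then $r\to\infty$ proves the lemma.
\end{proof}

\end{document}
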